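\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\sf T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ones}{\mathbf{1}}
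\newcommand{\zeros}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}}
\newcommand{\tb}{\tilde{\boldsymbol{\beta}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{High Dimensional Classification by Empirical Risk Minimization:\\
A Short Proof of the Gaussian Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Mai and Liao states that a linear classifier trained by convex empirical risk minimization on a high dimensional Gaussian mixture is close in norm to an explicit Gaussian vector. The three parameters of this vector solve a fixed point system and can be estimated from the training set. This article gives a short proof of the whole theorem, with and without ridge regularization. We first solve the system by Brouwer's theorem. We then identify the classifier through Gordon's inequality and one identity for the duality gap. The proof has no leave-one-out classifiers, no message passing iteration and no auxiliary optimization problem to solve. It needs only two derivatives of the loss and no condition on their growth.
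\end{abstract}

\section{Introduction}

Suppose that $n$ labelled points $(\x_i,y_i)\in\RR^p\times\{\pm1\}$ are used to learn a rule $\x\mapsto{\rm sign}(\bbeta^\T\x)$. Empirical risk minimization selects the vector $\hb$ that minimizes an average convex loss of the margins $y_i\x_i^\T\bbeta$, possibly with a ridge penalty. When $n$ and $p$ are comparable, the fluctuations of $\hb$ do not vanish, and the classification error depends on their distribution. For a two-class Gaussian mixture, this distribution is described by Theorem~1 of \citet{mai}, on which their results on the optimal loss are built. Our purpose is to prove that theorem simply.

\subsection{Related works}

Results of this type have been reached along three main routes.
\begin{itemize}
\item \emph{Leave-one-out.} Following \citet{elkaroui}, \citet{mai} compare $\hb$ with the classifiers obtained by deleting one sample, two samples, one direction of one sample, and one direction of all samples. The recent cavity interpolation of \citet{zhang} covers non-Gaussian data, for losses with four bounded derivatives.
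\item \emph{Approximate message passing.} \citet{loureiro} treat general Gaussian mixtures by designing an iteration, applying state evolution to it and proving its convergence. They assume that the fixed point system has exactly one solution.
\item \emph{Gaussian comparison.} The inequality of \citet{gordon85,gordon88}, applied to a convex program and to its dual \citep{stojnic}, underlies the convex Gaussian min-max theorem \citep{thrampoulidis}. One usually reduces an auxiliary problem to a few scalar variables, shows that the reduced objective converges, and analyzes the optimizers of the limit. \citet{mignacco} do so for mixtures with isotropic covariance. See \citet{ghane} for a recent extension to matrix variables.
\end{itemize}
Our proof belongs to the third family. It is closest to the work of \citet{miolane} and \citet{celentano} on the Lasso. From them we take the idea of showing that the comparison problem is stable around an explicit Gaussian candidate, and then transferring the concentration of Lipschitz functions of that candidate.

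The other parts of the theorem have a literature of their own, in related models. Solutions of fixed point systems are constructed by \citet{bk} and \citet{kb} through convex programs in infinite dimension, and by \citet{zhou} through Brouwer's theorem for Huber regression. \citet{bellec} obtains observable parameters by differentiating the estimator with respect to the data, for losses with a Lipschitz derivative. \citet{asgari} describe the Hessian at the minimizer by the Kac--Rice formula.

\subsection{Our contribution}

The theorem is Mai and Liao's, and the contribution is its proof. The savings over the routes above come from the following points.
\begin{itemize}
\item We let the penalty increase temporarily with the unknowns. The fixed point map then becomes sublinear, so a solution exists and is bounded uniformly in $p$. The same argument covers the unregularized case. Uniqueness is never needed.
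\item We apply Gordon's inequality to the two linear optimality equations, and each becomes one inequality between norms. Under either inequality, Cauchy--Schwarz bounds the duality gap to the candidate from below by nonnegative terms. This replaces the minimax exchanges, the reduction to scalars and the analysis of a limiting problem. The covariance requires no separate treatment.
\item The approximation in norm follows from Kantorovich--Rubinstein duality, without a central limit theorem.
\item One of the estimators involves a Hessian whose weights depend on the data. We control all possible weights at once by a union bound, so $\hb$ is never differentiated. This step combines the resolvent computation of \citet{silverstein} with concentration at speed $n^2$, as in \citet{guionnet}.
\end{itemize}
Section~\ref{sec:setup} fixes the model and Section~\ref{sec:main} states the results. The complete proof is in Appendix~\ref{app}.

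\section{Problem Setup}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $\bv,\w\in\RR^n$, set $\langle\bv,\w\rangle=\bv^\T\w/n$, $\langle\bv\rangle=\langle\bv,\ones_n\rangle$ and $\|\bv\|_n=\|\bv\|/\sqrt n$. Scalar functions act on vectors entry by entry. Limits are taken as $p\to\infty$, with $n$, $\bmu$ and $\C$ depending on $p$.

The samples are independent, $y_i$ is uniform on $\{\pm1\}$, and $\x_i\sim\cN(y_i\bmu,\C)$ given $y_i$. Hence
\[
\X_\y=[y_1\x_1,\dots,y_n\x_n]=\bmu\ones_n^\T+\C^{1/2}\Z,
\]
where $\Z\in\RR^{p\times n}$ has independent standard Gaussian entries. Put $\|\bbeta\|_\C=\|\C^{1/2}\bbeta\|$. For $\lambda\ge0$, the classifier is
\begin{equation}\label{eq:erm}
\hb=\hb(\lambda)=\argmin_{\bbeta\in\RR^p}\ \frac1n\sum_{i=1}^n\ell(y_i\x_i^\T\bbeta)+\frac\lambda2\|\bbeta\|^2 .
\end{equation}

\begin{Assumption}[Growth rates]\label{a1}
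The ratio $\alpha=p/n$ stays in a compact subset of $(0,\infty)$, and $\|\bmu\|$, $\|\C\|$, $\|\C^{-1}\|$ are bounded.
\end{Assumption}

\begin{Assumption}[Loss]\label{a2}
The loss $\ell:\RR\to[0,\infty)$ is twice continuously differentiable, $\ell'(0)<0$, and $\ell''(t)>0$ for $t\neq0$.
\end{Assumption}

These are the assumptions of \citet{mai}, except that no third derivative is required. They cover the square, logistic and exponential losses, and they imply that $\ell$ is strictly convex.

\section{Statistical Characterization}\label{sec:main}

For $\kappa\ge0$, let $g_\kappa$ be the inverse of $t\mapsto t+\kappa\ell'(t)$. Let $h=-\ell'\circ g_\kappa$, so that $g_\kappa(s)=s+\kappa h(s)$. To parameters $(\theta,\eta,\gamma)$ we attach
\begin{gather}
\R=(\lambda\I_p+\theta\C)^{-1},\qquad \kappa=\frac1n\tr(\C\R),\qquad m=\eta\,\bmu^\T\R\bmu,\nonumber\\
\sigma^2=\eta^2\bmu^\T\R\C\R\bmu+\frac{\gamma^2}p\tr\big[(\R\C)^2\big],\qquad r\sim\cN(m,\sigma^2).\label{eq:derived}
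\end{gather}
The fixed point system is
\begin{equation}\label{eq:fp}
\theta=-\frac{{\rm Cov}[h(r),r]}{{\rm Var}[r]},\qquad \eta=\E[h(r)],\qquad \gamma=\sqrt{\alpha\,\E[h^2(r)]}.
\end{equation}
On the empirical side, let $\hat\bt=\X_\y^\T\hb$, $\hat\bc=-\ell'(\hat\bt)$, $\hat\bd=\ell''(\hat\bt)$, and
\[
\hat\Q=\Big(\lambda\I_p+\frac1n\sum_{i=1}^n\hat d_i\x_i\x_i^\T\Big)^{-1},\qquad
\hat\kappa=\frac1n\sum_{i=1}^n\frac{\x_i^\T\hat\Q\x_i/n}{1-\hat d_i\,\x_i^\T\hat\Q\x_i/n},\qquad
\hat\br=\hat\bt-\hat\kappa\hat\bc .
\]

\begin{Theorem}[\citealp{mai}, Theorem 1]\label{thm}
Let Assumptions~\ref{a1} and~\ref{a2} hold and fix $\lambda\ge0$. If $\lambda=0$, assume also that $\limsup\alpha<1$, that $\hb(0)$ exists with probability tending to one, and that $\|\hb(0)\|=O_P(1)$. Then for all large $p$ the system \eqref{eq:fp} has a deterministic solution $\theta,\eta,\gamma>0$ with the following properties.
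\begin{enumerate}
\item There is a vector $\bu\sim\cN(\zeros_p,\I_p/p)$, coupled with the data, such that
\begin{equation}\label{eq:tb}
\|\hb-\tb\|=o_P(1),\qquad\text{where}\quad \tb=(\lambda\I_p+\theta\C)^{-1}\big(\eta\bmu+\gamma\C^{1/2}\bu\big).
\end{equation}
\item The statistics
\[
\hat\theta=-\frac{\langle\hat\bc,\hat\br-\langle\hat\br\rangle\ones_n\rangle}{\|\hat\br-\langle\hat\br\rangle\ones_n\|_n^2},\qquad
\hat\eta=\langle\hat\bc\rangle,\qquad \hat\gamma=\sqrt\alpha\,\|\hat\bc\|_n
\]
satisfy $\|(\hat\theta,\hat\eta,\hat\gamma)-(\theta,\eta,\gamma)\|=o_P(1)$.
\end{enumerate}
For $\lambda>0$, both properties hold for every choice of a positive solution of \eqref{eq:fp}.
\end{Theorem}

As usual, the coupling may require an enlarged probability space. Neither $\alpha$ nor the spectrum of $\C$ has to converge. We obtain the first point in a joint form, which also describes the margins.

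\begin{Proposition}[Joint coupling]\label{prop}
In the setting of Theorem~\ref{thm}, the data can be coupled with a pair of mutually independent vectors $\bu\sim\cN(\zeros_p,\I_p/p)$ and $\bxi\sim\cN(\zeros_n,\I_n)$ so that, for
\begin{equation}\label{eq:cand}
\tilde\br=m\ones_n+\sigma\bxi,\qquad \tilde\bc=h(\tilde\br),\qquad \tilde\bt=g_\kappa(\tilde\br)=\tilde\br+\kappa\tilde\bc,
\end{equation}
we have $\|\hb-\tb\|+\|\hat\bt-\tilde\bt\|_n+\|\hat\bc-\tilde\bc\|_n=o_P(1)$.
\end{Proposition}

In particular, $\bmu^\T\hb/\|\hb\|_\C=m/\sigma+o_P(1)$. The classification error is therefore $P(r<0)+o_P(1)$, which is the formula used by \citet{mai} to compare losses.

\section{Conclusion}

Once the fixed point system has been solved, the Gaussian description of $\hb$ can be verified directly from the optimality equations. The verification uses the strict convexity of the loss and the Lipschitz continuity of its proximal map, which explains why the growth of the loss is irrelevant. Like the original theorem, the argument gives no rate of convergence. We have not considered the further results of \citet{mai} on several classifiers at once or on non-Gaussian data.

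\appendix
\section{Proof of Theorem~\ref{thm} and Proposition~\ref{prop}}\label{app}

\paragraph{Notations.} The constants in $\lesssim$ and $\asymp$ depend only on the bounds in Assumption~\ref{a1}. We write $a\simeq b$ when $a-b\to0$, using $\|\cdot\|$ in $\RR^p$ and $\|\cdot\|_n$ in $\RR^n$. We set
\[
T=g_\kappa(r),\qquad \nu^2=\E[h^2(r)],\qquad N=\E\|\tb\|^2\asymp\E\|\tb\|_\C^2=\sigma^2 .
\]
For a point $(\bbeta,\bt)\in\RR^p\times\RR^n$, the letter $\bc$ always stands for $-\ell'(\bt)$. Besides Brouwer's theorem, we use three classical results.
\begin{itemize}
\item \emph{Gordon's inequality} \citep[Theorem~1.1]{gordon85}. Let $(U_{ij})$ and $(V_{ij})$ be finite centered Gaussian arrays with $\E U_{ij}U_{kl}\ge\E V_{ij}V_{kl}$, with equality when $i=k$. For any reals $a_{ij}$, the variable $\min_i\max_j(U_{ij}-a_{ij})$ stochastically dominates $\min_i\max_j(V_{ij}-a_{ij})$.
\item \emph{Gaussian concentration} \citep[see][]{davidson}. A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2\Lambda^2)}$. Also, the least singular value of a standard Gaussian $k\times p$ matrix, $k\ge p$, is below $\sqrt k-\sqrt p-s$ with probability at most $e^{-s^2/2}$.
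\item \emph{Kantorovich--Rubinstein duality} \citep[Theorem~1.14]{villani}. For two laws on a complete separable space with bounded metric $\rho$, the minimum of $\E\rho(U,V)$ over their couplings equals the supremum of $\E f(U)-\E f(V)$ over $1$-Lipschitz $f$.
\end{itemize}

\paragraph{Main idea and key steps.} The pair $(\hb,\hat\bt)$ satisfies
\begin{equation}\label{eq:kkt}
\Z^\T\C^{1/2}\bbeta=\bt-(\bmu^\T\bbeta)\ones_n,\qquad \Z\bc/n=\C^{-1/2}\big(\lambda\bbeta-\langle\bc\rangle\bmu\big).
\end{equation}
These equations give $\lambda\|\hb\|^2=\langle\hat\bc,\hat\bt\rangle$. Hence the primal and dual values
\[
\cP(\bbeta,\bt)=\langle\ell(\bt)\rangle+\tfrac\lambda2\|\bbeta\|^2,\qquad
\cD(\bbeta,\bt)=\langle\ell(\bt)\rangle+\langle\bc,\bt\rangle-\tfrac\lambda2\|\bbeta\|^2
\]
agree at $(\hb,\hat\bt)$. For any two points, expanding the square gives
\begin{equation}\label{eq:gap}
\cP(\bbeta,\bt)-\cD(\bbeta',\bt')=\tfrac\lambda2\|\bbeta-\bbeta'\|^2+B(\bt,\bt')+\lambda\bbeta^\T\bbeta'-\langle\bc',\bt\rangle,
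\end{equation}
where $B(\bt,\bt')=\langle\ell(\bt)-\ell(\bt')\rangle-\langle\ell'(\bt'),\bt-\bt'\rangle\ge0$.

From now on, $\lambda_0$ denotes the penalty given in the theorem. Step~1 solves \eqref{eq:fp} at some $\lambda\ge\lambda_0$. Step~2 replaces each equation of \eqref{eq:kkt} by an inequality in $(\bu,\bxi)$. Step~3 uses \eqref{eq:gap} to compare the solutions of these inequalities with $(\tb,\tilde\bt)$. Step~4 builds the coupling and shows that $\lambda=\lambda_0$. Step~5 treats the estimators.

\paragraph{Detailed arguments.} Inverting $t\mapsto t+\kappa\ell'(t)$ shows that $g_\kappa(s)$ and $g_\kappa'(s)$ are continuous in $(\kappa,s)\in[0,\infty)\times\RR$, with $g_0(s)=s$ and
\begin{equation}\label{eq:prox}
0<g_\kappa'\le1,\qquad |g_\kappa(s)|\le|s|+\kappa|\ell'(0)|,\qquad -h'(r)=\frac{\ell''(T)}{1+\kappa\ell''(T)} .
\end{equation}
When $\sigma>0$, Gaussian integration by parts turns the first equation of \eqref{eq:fp} into $\theta=-\E h'(r)$.

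\subsection*{Step 1: solving the system}

Fix $L\ge1$. For $\bpi=(\theta,\eta,\gamma)\in[0,\infty)\times\RR\times[0,\infty)$, evaluate \eqref{eq:derived} at the penalty
\begin{equation}\label{eq:lam}
\lambda=\max\Big\{\lambda_0,\ \frac{1+|\eta|+\gamma}L-\theta\Big\},
\end{equation}
and define $\Phi(\bpi)=\big(-\E h'(r),\ \E h(r),\ \sqrt\alpha\,\nu\big)$.

\begin{Lemma}\label{lem:fp}
The map $\Phi$ has a fixed point. Every fixed point is a positive solution of \eqref{eq:fp} at the penalty \eqref{eq:lam}, and satisfies
\begin{equation}\label{eq:energy}
\E[h(r)T]=\lambda N .
\end{equation}
Uniformly over $p$ and over the fixed points, $\lambda,\theta,\eta,\gamma,\kappa,m,\sigma$ are bounded, and $\theta,\gamma,\kappa,\sigma$ are bounded away from zero.
\end{Lemma}

\begin{proof}
All eigenvalues of $\R$ are of order $1/(\lambda+\theta)$, so
\begin{equation}\label{eq:orders}
\kappa\asymp\frac1{\lambda+\theta},\qquad |m|+\kappa\gamma\lesssim\sigma\lesssim\kappa(|\eta|+\gamma).
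\end{equation}
By \eqref{eq:lam}, it follows that $\kappa,|m|,\sigma\lesssim L$, and that $1/\kappa$ is of order $1+\|\bpi\|$ with constants depending on $L$ and $\lambda_0$. By \eqref{eq:prox} and dominated convergence,
\[
\kappa\Phi=\Big(\E[1-g_\kappa'(r)],\ \E[g_\kappa(r)-r],\ \sqrt{\alpha\E[(g_\kappa(r)-r)^2]}\Big)
\]
is a continuous function of $(\kappa,m,\sigma,\alpha)$ that vanishes at $\kappa=0$. By uniform continuity on compact sets, there is a constant $A$, independent of $p$, such that $\|\Phi(\bpi)\|\le A+\|\bpi\|/2$. Brouwer's theorem gives a fixed point in $\{\|\bpi\|\le2A\}$, and all fixed points lie in this set. This proves the upper bounds and the lower bound on $\kappa$.

Suppose that $\sigma\to0$ along a sequence of fixed points. Then $m,\gamma\to0$ by \eqref{eq:orders}, and $\gamma^2=\alpha\E h^2(r)$ forces $h(0)=0$ for a limit value of $\kappa$. This is impossible because $\ell'(0)\ne0$. Thus $(\kappa,m,\sigma)$ stays in a compact subset of $(0,\infty)\times\RR\times(0,\infty)$. On that set $-\E h'(r)$ and $\nu$ are continuous and positive, which bounds $\theta$ and $\gamma$ from below.

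Multiply $(\lambda\I_p+\theta\C)\tb=\eta\bmu+\gamma\C^{1/2}\bu$ by $\tb^\T$ and take expectations. This gives $\lambda N+\theta\sigma^2=\eta m+\kappa\nu^2$. Since $\E[h(r)r]=\eta m-\theta\sigma^2$ and $T=r+\kappa h(r)$, we get \eqref{eq:energy}. Finally, $h(r)T=-\ell'(T)T<|\ell'(0)|\,T$ whenever $T\ne0$. So \eqref{eq:energy} yields $0<\E T=\eta(\bmu^\T\R\bmu+\kappa)$, and $\eta>0$.
\end{proof}

Choose a fixed point for each $p$, and let $\hb=\hb(\lambda)$ for the corresponding $\lambda$. Adding the optimality inequalities for \eqref{eq:erm} at $\lambda$ and at $\lambda_0$ gives
\begin{equation}\label{eq:mono}
\|\hb(\lambda)\|\le\|\hb(\lambda_0)\|=O_P(1).
\end{equation}
The last bound is assumed when $\lambda_0=0$, and otherwise follows from $\lambda_0\|\hb(\lambda_0)\|^2\le2\ell(0)$. Events concerning $\hb$ are understood to include its existence. To prove a convergence statement, we may and do pass to a subsequence along which $\alpha$, $N$ and all the parameters of Lemma~\ref{lem:fp} converge.

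\subsection*{Step 2: two inequalities}

Let $\bu\sim\cN(\zeros_p,\I_p/p)$ and $\bxi\sim\cN(\zeros_n,\I_n)$ be independent, and consider the conditions
\begin{align}
\big\|\bt-(\bmu^\T\bbeta)\ones_n-\|\bbeta\|_\C\,\bxi\big\|_n&\le\sqrt\alpha\,\bu^\T\C^{1/2}\bbeta,\tag{P}\label{P}\\
\big\|\C^{-1/2}(\lambda\bbeta-\langle\bc\rangle\bmu)-\sqrt\alpha\,\|\bc\|_n\bu\big\|&\le-\langle\bxi,\bc\rangle.\tag{D}\label{D}
\end{align}

\begin{Lemma}\label{lem:gordon}
For every deterministic closed set $S\subset\RR^p\times\RR^n$,
\[
P\big((\hb,\hat\bt)\in S\big)\le2P\big(\text{some point of $S$ satisfies \eqref{P}}\big).
\]
The same holds with \eqref{D} in place of \eqref{P}.
\end{Lemma}

\begin{proof}
We follow \citet{gordon88}. Let the matrix $\G$, the vectors $\bg,\bg'$ and the scalar $\zeta$ be independent and standard Gaussian. For $(\w,\z)$ in a compact set $S'$ and unit vectors $\bv$, put
\[
U=\bv^\T\G\w+\zeta\|\w\|,\qquad V=\|\w\|\,\bg^\T\bv-\w^\T\bg' .
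\]
At two indices, the covariance of $U$ minus that of $V$ equals $(\|\w\|\|\w'\|-\w^\T\w')(1-\bv^\T\bv')$. This is nonnegative, and zero if $\w=\w'$. Apply Gordon's inequality with shifts $\bv^\T\z$ on finite nets and pass to the limit. We find that $\min_{S'}(\|\G\w-\z\|+\zeta\|\w\|)$ stochastically dominates $\min_{S'}(\|\z-\|\w\|\bg\|-\w^\T\bg')$. Since $P(\zeta\le0)=1/2$,
\[
P\big(\exists(\w,\z)\in S':\G\w=\z\big)\le2P\big(\exists(\w,\z)\in S':\big\|\z-\|\w\|\bg\big\|\le\w^\T\bg'\big).
\]
For compact $S$, apply this to the first equation of \eqref{eq:kkt}, with $(\G,\w,\bg,\bg')=(\Z^\T,\C^{1/2}\bbeta,\bxi,\sqrt p\,\bu)$, and to the second, with $(\G,\w,\bg,\bg')=(\Z,\bc/n,\sqrt p\,\bu,-\bxi)$. In both cases $\z$ is the right-hand side and $S'$ is the image of $S$. A closed set is an increasing union of compact sets, which gives the general case.
\end{proof}

\subsection*{Step 3: the duality gap}

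Define $\tb,\tilde\br,\tilde\bc,\tilde\bt$ by \eqref{eq:tb} and \eqref{eq:cand}, and let $v=\E\ell(T)+\lambda N/2$. By \eqref{eq:prox} and Lemma~\ref{lem:fp}, $\tilde t_i$ and $\tilde c_i$ are $O(1+|\xi_i|)$. Convexity gives $0\le\ell(\tilde t_i)\le\ell(0)-\tilde c_i\tilde t_i$. The law of large numbers, together with \eqref{eq:fp} and \eqref{eq:energy}, therefore gives
\begin{equation}\label{eq:lln}
\begin{gathered}
\bmu^\T\tb\simeq m,\quad\|\tb\|_\C\simeq\sigma,\quad\|\tb\|^2\simeq N,\quad\sqrt\alpha\,\bu^\T\C^{1/2}\tb\simeq\kappa\nu,\quad\|\bu\|\simeq\|\bxi\|_n\simeq1,\\
\langle\tilde\bc\rangle\simeq\eta,\quad\langle\tilde\bc,\bxi\rangle\simeq-\theta\sigma,\quad\|\tilde\bc\|_n\simeq\nu,\quad\langle\tilde\bc,\tilde\bt\rangle\simeq\lambda N,\quad\|\tilde\bt\|_n^2\simeq\E T^2,\\
\cP(\tb,\tilde\bt)\simeq\cD(\tb,\tilde\bt)\simeq v,\qquad \lim_{M\to\infty}\limsup_{p\to\infty}\frac1n\sum_{i:\,|\xi_i|>M}\xi_i^2=0 .
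\end{gathered}
\end{equation}
These relations hold almost surely, because the averages and the linear and quadratic forms involved have centered fourth moments $O(p^{-2})$. Fix a realization on which they hold.

Say that $\bt$ \emph{tracks} $\tilde\bt$ if, for every $\epsilon>0$, only $o(n)$ indices have $|t_i-\tilde t_i|>\epsilon$. We use two facts.
\begin{enumerate}
\item[(F1)] If $B(\bt,\tilde\bt)\to0$ or $B(\tilde\bt,\bt)\to0$, then $\bt$ tracks $\tilde\bt$. Indeed, the $i$-th summand of either quantity increases as $t_i$ moves away from $\tilde t_i$. By strict convexity, it is bounded below by a positive constant when $|\xi_i|\le M$ and $|t_i-\tilde t_i|>\epsilon$.
\item[(F2)] Let $\varphi$ be the identity or $\ell'$. If $\bt$ tracks $\tilde\bt$ and $\|\varphi(\bt)\|_n=O(1)$, then $\langle\varphi(\bt)-\varphi(\tilde\bt),\w\rangle\to0$ for $\w\in\{\tilde\bt,\tilde\bc\}$. On the indices with $|\xi_i|\le M$ and $|t_i-\tilde t_i|\le\epsilon$, use the continuity of $\varphi$. On the others, use Cauchy--Schwarz and the last relation of \eqref{eq:lln}. Then let $\epsilon\to0$ and $M\to\infty$.
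\end{enumerate}

\begin{Lemma}\label{lem:gap}
Along any subsequence, and for any points $(\bbeta,\bt)$ depending on $p$:
\begin{enumerate}
\item[(a)] if \eqref{P} holds, $\|\bbeta\|=O(1)$ and $\cP(\bbeta,\bt)\le v+o(1)$, then $\cP(\bbeta,\bt)\simeq v$, $\bbeta\simeq\tb$ and $\bt\simeq\tilde\bt$;
\item[(b)] if \eqref{D} holds and $\cD(\bbeta,\bt)\ge v-o(1)$, then $\cD(\bbeta,\bt)\simeq v$ and $\|\bc\|_n\simeq\nu$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) By \eqref{P}, $\|\bt\|_n=O(1)$. Take the inner product of the vector in \eqref{P} with $\tilde\bc$. Cauchy--Schwarz and \eqref{eq:lln} give
\[
\langle\tilde\bc,\bt\rangle\le(\eta\bmu+\gamma\C^{1/2}\bu)^\T\bbeta-\theta\sigma\|\bbeta\|_\C+o(1).
\]
Since $\eta\bmu+\gamma\C^{1/2}\bu=(\lambda\I_p+\theta\C)\tb$, the identity \eqref{eq:gap} yields
\begin{equation}\label{eq:gapP}
\cP(\bbeta,\bt)-v\ \ge\ \tfrac\lambda2\|\bbeta-\tb\|^2+B(\bt,\tilde\bt)+\theta\big(\|\bbeta\|_\C\|\tb\|_\C-\bbeta^\T\C\tb\big)-o(1).
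\end{equation}
The three terms are nonnegative, so they tend to zero and $\cP(\bbeta,\bt)\simeq v$. The third gives $\bbeta\simeq b\tb$ with $b=\|\bbeta\|_\C/\|\tb\|_\C$. The first then gives $\lambda(1-b)\to0$, and the second shows that $\bt$ tracks $\tilde\bt$.

Condition \eqref{P} now reads $\|\bt-b\tilde\br\|_n\le b\kappa\nu+o(1)$. In the decomposition
\[
\bt-b\tilde\br=(\bt-\tilde\bt)+(1-b)\tilde\bt+b\kappa\tilde\bc,
\]
the cross products tend to zero, by (F2) and because $(1-b)\langle\tilde\bt,\tilde\bc\rangle\simeq(1-b)\lambda N\to0$. The last vector already has norm $b\kappa\nu+o(1)$, so the first two tend to zero. Hence $\bt\simeq\tilde\bt$. As $\E T^2$ is bounded away from zero, we also get $b\to1$.

(b) Take the inner product of the vector in \eqref{D} with $\C^{1/2}\tb$. In the same way,
\[
\lambda\bbeta^\T\tb\ \ge\ \langle\bc\rangle\bmu^\T\tb+\sqrt\alpha\,\|\bc\|_n\bu^\T\C^{1/2}\tb+\|\tb\|_\C\langle\bxi,\bc\rangle
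=\langle\bc,\tilde\br\rangle+\big(\kappa\|\tilde\bc\|_n+o(1)\big)\|\bc\|_n .
\]
The identity \eqref{eq:gap}, with the two points exchanged, yields
\begin{equation}\label{eq:gapD}
v-\cD(\bbeta,\bt)\ \ge\ B(\tilde\bt,\bt)+\kappa\big(\|\bc\|_n\|\tilde\bc\|_n-\langle\bc,\tilde\bc\rangle\big)-o(1)(1+\|\bc\|_n).
\end{equation}
We check that $\|\bc\|_n$ is bounded. The tangent to $\ell$ at $t_i$ lies below $\ell$ at $\pm1$, so $|c_i|\le\max\ell(\pm1)-\ell(t_i)-c_it_i$. Thus $\langle|\bc|\rangle\le\max\ell(\pm1)-\cD(\bbeta,\bt)\le O(1)$. Splitting the indices according to whether $|\xi_i|\le M$, for a large fixed $M$, gives $\langle\bc,\tilde\bc\rangle\le O(1)+\frac12\|\bc\|_n\|\tilde\bc\|_n$. So \eqref{eq:gapD} implies $\|\bc\|_n=O(1)$.

It follows that $\cD(\bbeta,\bt)\simeq v$ and that both nonnegative terms of \eqref{eq:gapD} tend to zero. By (F1) and (F2), $\nu\|\bc\|_n\simeq\langle\bc,\tilde\bc\rangle\simeq\nu^2$.
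\end{proof}

\subsection*{Step 4: the coupling}

Fix $K,\epsilon>0$. By Lemma~\ref{lem:gap}, almost surely for large $p$, no point of $\{\|\bbeta\|\le K,\ \cP\le v-\epsilon\}$ satisfies \eqref{P}, and no point of $\{\cD\ge v+\epsilon\}$ satisfies \eqref{D}. By Lemma~\ref{lem:gordon} and \eqref{eq:mono}, the common value of $\cP$ and $\cD$ at $(\hb,\hat\bt)$ is $v+o_P(1)$. Choose deterministic $\delta_p\to0$ such that this value is within $\delta_p$ of $v$ with probability tending to one. The same two lemmas, applied to $\{\cD\ge v-\delta_p,\ |\|\bc\|_n-\nu|\ge\epsilon\}$, give $\|\hat\bc\|_n=\nu+o_P(1)$.

Let $f$ be $1$-Lipschitz for the metric $\min\{1,\|\bbeta-\bbeta'\|+\|\bt-\bt'\|_n\}$, with $\E f(\tb,\tilde\bt)=0$. In particular $|f|\le1$. Consider
\[
S=\{\|\bbeta\|\le K,\ \cP\le v+\delta_p,\ f\ge2\epsilon\}.
\]
By Lemma~\ref{lem:gap}(a), every point of $S$ satisfying \eqref{P} is within $\epsilon$ of $(\tb,\tilde\bt)$, except on an event of vanishing probability that does not depend on $f$. Lemma~\ref{lem:gordon} gives, uniformly in $f$,
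\[
P\big(f(\hb,\hat\bt)\ge2\epsilon\big)\le2P\big(f(\tb,\tilde\bt)\ge\epsilon\big)+P(\|\hb\|>K)+o(1).
\]
The first term on the right tends to zero uniformly, since $f(\tb,\tilde\bt)$ is an $O(p^{-1/2})$-Lipschitz function of the standard Gaussian vector $(\sqrt p\,\bu,\bxi)$. Letting $K\to\infty$ and $\epsilon\to0$, we obtain $\sup_f\E f(\hb,\hat\bt)\to0$. (Set $\hb=\zeros_p$ if it does not exist.)

Kantorovich--Rubinstein duality provides a coupling with $\|\hb-\tb\|+\|\hat\bt-\tilde\bt\|_n=o_P(1)$. We attach it to the data by drawing $(\tb,\tilde\bt)$ from its conditional law given $(\hb,\hat\bt)$. This determines $(\bu,\bxi)$, because $\gamma,\sigma>0$. By (F2), applied along almost surely convergent subsequences,
\[
\|\hat\bc-\tilde\bc\|_n^2=\|\hat\bc\|_n^2-\|\tilde\bc\|_n^2-2\langle\hat\bc-\tilde\bc,\tilde\bc\rangle=o_P(1).
\]
This proves Proposition~\ref{prop} at the penalty $\lambda$.

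\medskip
\noindent\emph{The penalty equals $\lambda_0$ for large $L$.} Take $K\ge1$ such that $P(\|\hb(\lambda_0)\|\le K)\ge1/2$ for large $p$. This choice does not depend on $L$. The coupling and \eqref{eq:mono} give $N\le K^2+o(1)$. By \eqref{eq:orders} and $\eta\le\nu\asymp\gamma$, for large $p$,
\begin{equation}\label{eq:K}
|m|+\sigma+\kappa(\eta+\gamma+\nu)\lesssim K .
\end{equation}
We claim that $\kappa$ also has a bound independent of $L$. If $\lambda_0>0$, then $\kappa\lesssim1/\lambda_0$. If $\lambda_0=0$, fix $\epsilon>0$ with $\alpha\le1-2\epsilon$ for large $p$. By \eqref{eq:K} and Chebyshev's inequality, there is $M$ independent of $L$ such that $|T|\le M$ and $\kappa|\ell'(T)|\le M$ with probability at least $1-\epsilon$. If $\kappa\ge2M/|\ell'(0)|$, this places $T$ in the compact set $\{t:|t|\le M,\ |\ell'(t)|\le|\ell'(0)|/2\}$. That set does not contain $0$, so $\ell''\ge a>0$ on it. By \eqref{eq:derived} and \eqref{eq:prox},
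\[
1-2\epsilon\ge\alpha\ge\kappa\theta=\E\frac{\kappa\ell''(T)}{1+\kappa\ell''(T)}\ge(1-\epsilon)\frac{\kappa a}{1+\kappa a},
\]
which proves the claim.

Consequently $(1+\eta+\gamma)/(\lambda+\theta)\asymp\kappa(1+\eta+\gamma)$ has a bound independent of $L$ for large $p$. By \eqref{eq:lam}, this ratio equals $L$ whenever $\lambda>\lambda_0$. Choosing $L$ above the bound forces $\lambda=\lambda_0$ for large $p$. Proposition~\ref{prop} and the first point of Theorem~\ref{thm} are proved.

If $\lambda_0>0$, any positive solution of \eqref{eq:fp} satisfies $\lambda_0N=-\E[\ell'(T)T]\le\ell(0)$ and $\kappa\lesssim1/\lambda_0$. The same ratio is then bounded, so this solution is a fixed point of $\Phi$ for a large fixed $L$. Hence the proof applies to it as well.

\subsection*{Step 5: the estimators}

It remains to show that $\hat\kappa=\kappa+o_P(1)$. Indeed, Proposition~\ref{prop} then gives $\|\hat\br-\tilde\br\|_n=o_P(1)$, and the second point of Theorem~\ref{thm} follows from \eqref{eq:lln} and $\langle\bxi\rangle=o_P(1)$.

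For weights $\bd\in[0,\infty)^n$, let $\Q=(\lambda\I_p+\frac1n\sum_jd_j\x_j\x_j^\T)^{-1}$. Let $\Q_i$ be the same matrix with $d_i$ set to zero, and put $q_i(\bd)=\x_i^\T\Q_i\x_i/n$. The Sherman--Morrison formula gives $\Q\x_i=\Q_i\x_i/(1+d_iq_i)$, so that $\hat\kappa=\frac1n\sum_iq_i(\hat\bd)$.

By Proposition~\ref{prop}, the empirical law of $\hat\bd$ converges in probability to the law of $\omega=\ell''(T)$, where $T$ is taken at the limit parameters. Moreover $\omega>0$ almost surely, and $\theta\simeq\E[\omega/(1+\kappa\omega)]$ by \eqref{eq:prox}. For $\lambda>0$, the next lemma therefore finishes the proof.

\begin{Lemma}\label{lem:lev}
Let $\lambda,\theta$ have positive limits, and let $\R,\kappa$ be as in \eqref{eq:derived}. Let $\hat\bd\in[0,\infty)^n$ depend on the data in any way. Suppose that its empirical law converges weakly, in probability, to that of a variable $\omega>0$ with $\E[\omega/(1+\kappa\omega)]\simeq\theta$. Then $\frac1n\sum_i|q_i(\hat\bd)-\kappa|=o_P(1)$.
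\end{Lemma}

\begin{proof}
Put $s_i=1/(1+d_iq_i)$, $\vartheta(k)=\frac1n\sum_id_i/(1+kd_i)$, and
\[
\Psi(\bd)=\frac1n\sum_i\Big|s_i-\frac1{1+d_i\kappa}\Big|=\frac1n\sum_i\frac{d_i|q_i-\kappa|}{(1+d_iq_i)(1+d_i\kappa)} .
\]
All the $q_i$ are at most $\max_i\|\x_i\|^2/(n\lambda)=O_P(1)$, and $0<\omega<\infty$. It thus suffices to prove $\Psi(\hat\bd)=o_P(1)$. Note that the $s_i$ are the diagonal entries of $\bS=(\I_n+\M^\T\M)^{-1}$, where $\M=\X_\y\,{\rm diag}(\bd)^{1/2}/\sqrt{n\lambda}$.

\smallskip
\noindent\emph{Rounding.} Raising one weight $d_j$ by $\Delta$ lowers $s_j$ by at most $\min(1,q_j\Delta)$. It raises every other $s_i$, and it lowers $\tr\bS=n-p+\lambda\tr\Q$. So the absolute changes of the $s_i$ add up to at most $2\min(1,q_j\Delta)$. Let $\bd^*$ be $\hat\bd$ capped at $\log n$ and rounded down to multiples of $1/n$. Only $o_P(n)$ entries are capped, so $\Psi(\hat\bd)=\Psi(\bd^*)+o_P(1)$. For a suitable deterministic $\epsilon_p\to0$, with probability tending to one, $\bd^*$ belongs to the set $\mathcal G$ of all such rounded vectors with $|\vartheta(\kappa)-\theta|\le\epsilon_p$. This set is deterministic and has $e^{O(n\log n)}$ elements.

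\smallskip
\noindent\emph{Deterministic weights.} Fix $\bd\in\mathcal G$; all bounds below are uniform in $\bd$. Put $k=\frac1n\tr(\C\Q)$, $a=\frac1n\tr(\C\R\C\Q)$ and $a_i=\frac1n\x_i^\T\R\C\Q_i\x_i$. The matrix $\Q_i$ is independent of $\x_i$, has norm at most $1/\lambda$, and differs from $\Q$ by rank at most one. The variance of a Gaussian quadratic form then gives $\E|q_i-k|+\E|a_i-a|=O(n^{-1/2})$. From $\Q-\R=\Q(\theta\C-\frac1n\sum_id_i\x_i\x_i^\T)\R$ we obtain
\[
k-\kappa=\theta a-\frac1n\sum_i\frac{d_ia_i}{1+d_iq_i}=a\big(\vartheta(\kappa)-\vartheta(k)\big)+e,\qquad
\E|e|=O\Big(\epsilon_p+\frac{\log^2n}{\sqrt n}\Big).
\]
Here $|\vartheta(\kappa)-\vartheta(k)|\le|k-\kappa|\,\vartheta(\kappa)/k$ and $0\le a\le\|\theta\C\R\|\,k/\theta$. The norm $\|\theta\C\R\|$ is at most a constant smaller than one, and $\vartheta(\kappa)/\theta\to1$. Hence $\E|k-\kappa|\to0$, and $\E\Psi(\bd)\le\frac1{n\kappa}\sum_i\E|q_i-\kappa|\to0$.

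\smallskip
\noindent\emph{Union bound.} Since $\|\bS\|\le1$ and $\|\M\bS\|\le1/2$, differentiation shows that $\M\mapsto\bS$ is $1$-Lipschitz for $\|\cdot\|_F$. For $\bd\in\mathcal G$, $\Psi(\bd)$ is therefore an $O(\sqrt{\log n}/n)$-Lipschitz function of $\Z$. It exceeds its mean by $\epsilon$ with probability at most $\exp(-c\,\epsilon^2n^2/\log n)$, for a constant $c>0$. Summing over $\mathcal G$ gives $\max_{\mathcal G}\Psi=o_P(1)$.
\end{proof}

\noindent\emph{The estimator $\hat\kappa$ at $\lambda=0$.} This case reduces to the previous one. The $q_i$ are unchanged by $\x_i\mapsto\C^{-1/2}\x_i$, so we may take $\C=\I_p$. Let $\alpha,\kappa,\theta$ now denote their limits, so that $\alpha=\kappa\theta=\E[\kappa\omega/(1+\kappa\omega)]$. For $0<k<\kappa$, set $\theta'=\E[\omega/(1+k\omega)]$ and $\lambda'=\alpha/k-\theta'$. Then $\lambda'>0$, and $\lambda'\to0$ as $k\uparrow\kappa$. By Lemma~\ref{lem:lev}, the numbers $q_i'$ computed with the weights $\hat\bd$ and the penalty $\lambda'$ have average $k+o_P(1)$.

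For a fixed index set $J$, the matrix $\sum_{j\in J}\x_j\x_j^\T$ dominates the centered scatter matrix of the $y_j\x_j$, $j\in J$, which is standard Wishart with $|J|-1$ degrees of freedom. Since $\alpha<1$, the singular value bound and a union bound show that, for small $\delta>0$, all these matrices with $|J|\ge(1-\delta)n$ dominate a fixed positive multiple of $n\I_p$, with probability tending to one. Also, with probability tending to one, all but $\delta n/2$ of the weights exceed a fixed positive number. Hence there is $s>0$, independent of $k$, such that $\frac1n\sum_{j\ne i}\hat d_j\x_j\x_j^\T\succeq s\I_p$ for all $i$, with probability tending to one. On this event, $q_i'\le q_i\le(1+\lambda'/s)q_i'$. Letting $k\uparrow\kappa$ gives $\hat\kappa=\kappa+o_P(1)$, and Theorem~\ref{thm} is proved. \qed

\end{document}
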